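# A short proof of the asymptotic normality of the ratio estimator for dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Novak showed that the ratio estimator of the tail index of a stationary heavy-tailed sequence is asymptotically normal when the threshold is intermediate and the normalised bias and variance converge. He assumed that $\sum_i i^{-1}\rho(i)<\infty$ and $\varphi(l)\to0$, and used a variance inequality and a central limit theorem for mixing arrays.

We give a self-contained proof of about one page, based on a single covariance bound for two adjacent sums. The assumption on $\varphi$ is not needed. Novak's limit theorem for the quantile estimator follows too, under his additional conditions on the quantile level and the covariances.

*AMS Subject Classification:* primary 62G32, secondary 60F05.

*Key words and phrases:* tail index, ratio estimator, extreme quantile, maximal correlation.

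## 1 Introduction

Inference on a heavy tail rests on the few observations that exceed a high threshold. In a time series these observations may come in clusters, so normal approximation of an estimator calls for a limit theorem for dependent rare events. This note shows that, for the ratio estimator, that theorem has a short direct proof.

Let $X,X_1,X_2,\dots$ be a strictly stationary sequence of random variables (r.v.s) such that
$$
G(x)\equiv\mathbb P(X>x)=L(x)x^{-1/a}\qquad(a>0) \tag{1}
$$
for large $x$, where $L$ varies slowly at infinity. Limits are taken as $n\to\infty$ unless we say otherwise. The thresholds $x_n$ are *intermediate*, that is,
$$
p_n\equiv G(x_n)\to0,\qquad np_n\to\infty . \tag{2}
$$
In particular, $x_n\to\infty$. Put $\mathbb I_i=\mathbb I\{X_i>x_n\}$. Let $Y_i=\ln(X_i/x_n)$ if $X_i>x_n$, and $Y_i=0$ otherwise. The *ratio estimator* of Goldie and Smith [4] is
$$
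a_n=N_n^{-1}\sum_{i=1}^nY_i,\qquad N_n=\sum_{i=1}^n\mathbb I_i .
$$
Estimators may be defined arbitrarily on $\{N_n=0\}$; under our assumptions the probability of this event tends to zero.

Tail estimation under dependence has been studied by Hsing [6], Rootzén, Leadbetter and de Haan [12] and Drees [2], among others. Conditions for asymptotic normality usually tie a mixing coefficient to the threshold and to auxiliary block lengths. The main theorem of Novak [10, Theorem 2] has no such tie, and it allows a logarithmic rate of mixing.

Most of the work behind that theorem is done by two quoted results of Utev: a variance inequality [13] and a central limit theorem (CLT) for $\varphi$-mixing arrays [14]. We replace both by one elementary induction. Cut a sum into two adjacent parts $U$ and $V$, and bound $\operatorname{Cov}(f(U),f(V))$ for a Lipschitz function $f$. The choice $f(x)=x$ controls the variance. Together with $f(x)=e^{\mathrm ix}-1$, it also controls the distance from the normal law. The argument combines and shortens ideas of Ibragimov [7], Peligrad [11] and Utev [15], as explained in Remark 2. It quotes no limit theorem or moment inequality for dependent r.v.s.

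Sections 2 and 3 state the results on the tail index and on quantiles. Section 4 gives an example that is not $\varphi$-mixing, and Section 5 contains the proofs.

## 2 Tail index estimation

Write $\mathcal F_{1,i}=\sigma\{X_1,\dots,X_i\}$ and $\mathcal F_{i,\infty}=\sigma\{X_i,X_{i+1},\dots\}$. The two mixing coefficients mentioned above are
$$
\begin{aligned}
\rho(l)&=\sup_i\sup\{|\operatorname{corr}(\xi,\eta)|:\ \xi\in L^2(\mathcal F_{1,i}),\ \eta\in L^2(\mathcal F_{i+l,\infty})\},\\
\varphi(l)&=\sup_i\sup\{|\mathbb P(B|A)-\mathbb P(B)|:\ A\in\mathcal F_{1,i},\ \mathbb P(A)>0,\ B\in\mathcal F_{i+l,\infty}\}.
\end{aligned}
$$
Our only mixing assumption is
$$
\sum_{i\ge1}i^{-1}\rho(i)<\infty . \tag{3}
$$
Set
$$
a^*=\mathbb E\{\ln(X/x_n)\mid X>x_n\},\qquad Y_i^*=Y_i-a^*\mathbb I_i ,
$$
so that $\mathbb EY_i^*=0$.

**Theorem 1** *Let (1)–(3) hold. Assume that there are $\mu\in\mathbb R$ and $\sigma\in(0;\infty)$ with*
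$$
(a^*-a)\sqrt{np_n}\to\mu,\qquad \frac1{np_n}\,\mathbb E\Big(\sum_{i=1}^nY_i^*\Big)^2\to\sigma^2 .
$$
*Then*
$$
\frac{a_n-a}{\sigma}\sqrt{np_n}\Longrightarrow\mathcal N(\mu/\sigma;1). \tag{4}
$$
*The same limit holds with $N_n$ in place of $np_n$ in (4).*

This is Theorem 2 of [10] without the standing assumption $\varphi(l)\to0$ of that paper.

**Remark 1.** The assumption on $\varphi$ can also be removed by quoting, in place of [14], Utev's CLT for $\rho$-mixing arrays [15, Theorem 4.1]. Bradley and Jurek [1, Theorem 6.4] state that theorem and apply it to excesses over a high level for light-tailed data. Merlevède, Peligrad and Utev [9, Theorem 4.1] prove its functional form by martingale approximation and a maximal inequality. Our contribution is therefore the proof, rather than the weaker hypothesis.

**Remark 2.** Two ideas in the proof are borrowed. The first is to bound the variance by doubling the length of a sum and shifting its second half. This belongs to the classical theory of $\rho$-mixing [7, 11]; see [8, Lemma 3.1] for a recent version. The second is to estimate, by induction over dyadic scales, the difference between a characteristic function and the normal one with the same variance. This is Utev's method [15], and it is the closest earlier work. We rely for its description on the adaptation by Guillotin-Plantard and Prieur [5, Section 7].

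In that method the summands are truncated and a sum is cut into three parts. The middle part is removed and the outer parts are replaced by independent copies. Auxiliary inequalities control these changes, a separate lemma solves the resulting recursion, and a variance bound is needed as an input.

Here the shift is made *inside a covariance*, so the sum itself is never altered. No part is removed or replaced, and the variance bound comes from the same inequality as the normal approximation. The two recursions are solved by a product and a sum. The theorems of [9, 14, 15] cover non-stationary arrays under Lindeberg's condition, which our lemma does not. It uses stationarity and third moments, and the present problem supplies both.

## 3 Quantile estimation

For $q=q(n)\in(0;1)$, let $y_q=\inf\{t:G(t)\le q\}$. The estimator of $y_q$ proposed in [10] is
$$
\hat y_q=(N_n/qn)^{a_n}x_n .
$$
As in formula (15) of [10], the constants $\sigma_1,\sigma_2,\sigma_{12}$ are defined by the following limits, which are assumed to exist:
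$$
\frac{\operatorname{Var}N_n}{np_n}\to\sigma_1^2,\qquad
\frac{\operatorname{Var}\sum_{i=1}^nY_i}{np_n}\to\sigma_2^2,\qquad
\frac{\operatorname{Cov}\big(N_n,\sum_{i=1}^nY_i\big)}{np_n}\to\sigma_{12}. \tag{5}
$$

**Theorem 2** *Let (1)–(3) and (5) hold, and let $1\le y_q/x_n\le C_*$ for a constant $C_*$. Assume that there are real numbers $d,\mu,\nu$ with*
$$
\ln\frac{G(x_n)}{G(y_q)}\to d,\qquad (a^*-a)\sqrt{np_n}\to\mu,\qquad
\Big(\frac{y_qq^a}{L^a(x_n)}-1\Big)\sqrt{np_n}\to\nu . \tag{6}
$$
*Then*
$$
(\hat y_q/y_q-1)\sqrt{np_n}\Longrightarrow\mathcal N(d\mu-\nu;\sigma_{\mathbf c}^2), \tag{7}
$$
*where $\sigma_{\mathbf c}^2=a^2(1-d)^2\sigma_1^2+d^2\sigma_2^2+2ad(1-d)\sigma_{12}$.*

This is Theorem 6 of [10], again without the assumption on $\varphi$. If $\sigma_{\mathbf c}=0$, the limit is a point mass.

## 4 Example

Let $\{Z_i\}$ be the stationary Gaussian autoregression with $\mathcal N(0;1)$ marginals and $\operatorname{corr}(Z_1,Z_{1+l})=\kappa^l$, where $0<\kappa<1$. Put $X_i=(1-\Phi(Z_i))^{-a}$, where $\Phi$ is the standard normal distribution function. Then $G(x)=x^{-1/a}$ for $x\ge1$, and $a^*=a$.

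The maximal correlation of a bivariate normal pair is the absolute value of its correlation [3]. By the Markov property, $\rho(l)=\kappa^l$, so (3) holds. On the other hand, $\mathbb P(Z_{1+l}>y\mid Z_1>u)\to1$ as $u\to\infty$ for every $y$. Hence $\varphi(l)=1$ for all $l$.

Take any thresholds obeying (2), and let $c_l=\mathbb EY_1^*Y_{1+l}^*/p_n$. Given $X_1>x_n$, the r.v. $Y_1$ is exponential with mean $a$. Thus $c_0=a^2$, $|c_l|\le a^2\kappa^l$ and $\mathbb E|Y_1^*|^3=O(p_n)$. Define $u_n$ by $1-\Phi(u_n)=p_n$. For fixed $l\ge1$ we have $\operatorname{Var}(Z_1+Z_{1+l})<4$, so Hölder's inequality gives
$$
p_n|c_l|\le(\mathbb E|Y_1^*|^3)^{2/3}\,\mathbb P(Z_1+Z_{1+l}>2u_n)^{1/3}=o(p_n).
$$
By dominated convergence, $c_0+2\sum_{l=1}^{n}(1-l/n)c_l\to a^2$. Theorem 1 applies with $\mu=0$ and $\sigma=a$, and $(a_n/a-1)\sqrt{np_n}\Rightarrow\mathcal N(0;1)$.

## 5 Proofs

We write $\|\cdot\|$ for the $L^2$ norm. For complex r.v.s, $\operatorname{Cov}(A,B)=\mathbb EAB-\mathbb EA\,\mathbb EB$, so that $|\operatorname{Cov}(A,B)|\le\|A\|\,\|B\|$. If $A$ is $\mathcal F_{1,i}$-measurable and $B$ is $\mathcal F_{i+l,\infty}$-measurable, then separating real and imaginary parts gives
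$$
|\operatorname{Cov}(A,B)|\le2\rho(l)\|A\|\,\|B\| . \tag{8}
$$
Put
$$
\varepsilon_j=2\rho(2^{\lfloor j/2\rfloor})+2^{1-j/4},\qquad K=\prod_{j\ge0}(1+2\varepsilon_j).
$$
Since $\rho$ is non-increasing, (3) implies $\sum_j\rho(2^j)<\infty$ by Cauchy's condensation test. Hence $\sum_j\varepsilon_j<\infty$ and $K<\infty$.

**Lemma 3** *Assume (3). Let $\xi_i=h(X_i)$, where $h$ is a real Borel function, $\mathbb E\xi_1=0$ and $\mathbb E|\xi_1|^3<\infty$. Denote*
$$
S_m=\sum_{i=1}^m\xi_i,\qquad v_m=\mathbb ES_m^2,\qquad \Delta_m=\big|\mathbb Ee^{\mathrm iS_m}-e^{-v_m/2}\big| .
$$
*Then, for all integers $m\ge1$ and $J\ge0$,*
$$
v_m\le Kmv_1,\qquad \Delta_m\le4^Jm\,\mathbb E|\xi_1|^3+2Kmv_1\sum_{j\ge J}\varepsilon_j . \tag{9}
$$

**Proof of Lemma 3.** Let
$$
B_j=\max_{m\le2^j}v_m/m,\qquad D_j=\max_{m\le2^j}\Delta_m/m .
$$
Fix $j\ge0$, and put $r=2^j$ and $l=2^{\lfloor j/2\rfloor}$. For $m=r+k$ with $1\le k\le r$, write $S_m=U+V$, where $U=S_r$. Let $V'=S_{m+l}-S_{r+l}$ be the sum $V$ shifted by $l$ places. Then
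$$
V-V'=(S_{r+l}-S_r)-(S_{m+l}-S_m).
$$
By stationarity, $\|U\|$ and $\|V'\|$ are at most $\sqrt{rB_j}$, while $\|V-V'\|\le2\sqrt{lB_j}$.

Let $f:\mathbb R\to\mathbb C$ satisfy $f(0)=0$ and $|f(x)-f(y)|\le|x-y|$. Write $f(V)=f(V')+(f(V)-f(V'))$ and apply (8) to the first term. Since $l/r\le2^{-j/2}$, we get
$$
|\operatorname{Cov}(f(U),f(V))|\le2\rho(l)\|U\|\,\|V'\|+\|U\|\,\|V-V'\|\le\varepsilon_jrB_j . \tag{10}
$$

With $f(x)=x$, this gives
$$
v_m=v_r+v_k+2\operatorname{Cov}(U,V)\le m(1+2\varepsilon_j)B_j .
$$
So $B_{j+1}\le(1+2\varepsilon_j)B_j$. As $B_0=v_1$, we have $B_j\le Kv_1$ for all $j$, which is the first bound in (9).

Next, pass from $\mathbb Ee^{\mathrm iS_m}$ to $\mathbb Ee^{\mathrm iU}\,\mathbb Ee^{\mathrm iV}$, then to $e^{-v_r/2}e^{-v_k/2}$, and then to $e^{-v_m/2}$. All factors have modulus at most 1, and $|e^{-x}-e^{-y}|\le|x-y|$ for $x,y\ge0$. Therefore
$$
\Delta_m\le|\operatorname{Cov}(e^{\mathrm iU},e^{\mathrm iV})|+(\Delta_r+\Delta_k)+|\operatorname{Cov}(U,V)| .
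$$
Both covariances are bounded by (10), with $f(x)=e^{\mathrm ix}-1$ and $f(x)=x$ respectively. Hence $\Delta_m\le mD_j+2\varepsilon_jrB_j$, and
$$
D_{j+1}\le D_j+2Kv_1\varepsilon_j . \tag{11}
$$

It remains to bound $D_J$. For any $m\ge1$, let $Z$ have the law $\mathcal N(0;v_m)$. It has the same first two moments as $S_m$, and $\mathbb E|Z|^3\le2v_m^{3/2}\le2\mathbb E|S_m|^3$. By Taylor's formula and Minkowski's inequality,
$$
\Delta_m\le\tfrac16\big(\mathbb E|S_m|^3+\mathbb E|Z|^3\big)\le m^3\,\mathbb E|\xi_1|^3 .
$$
Thus $D_J\le4^J\mathbb E|\xi_1|^3$. Summing (11) over $j\ge J$ gives the second bound in (9). □

**Proof of Theorem 1.** Choose $\theta\in(e^{-1/a};1)$. By (1), $G(ex)\le\theta G(x)$ for all large $x$. Hence, for large $n$ and all $u\ge0$,
$$
\mathbb P(Y_1>u)/p_n=G(e^ux_n)/G(x_n)\le\theta^{\lfloor u\rfloor}.
$$
The left-hand side tends to $e^{-u/a}$. Integrating against $ku^{k-1}du$ and using dominated convergence, we obtain
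$$
a^*\to a,\qquad \mathbb EY_1^k=O(p_n)\quad(k=2,3). \tag{12}
$$

Denote
$$
\eta_n=\frac{N_n-np_n}{\sqrt{np_n}},\qquad \zeta_n=\frac{\sum_{i=1}^nY_i^*}{\sqrt{np_n}} .
$$
Fix $b,c\in\mathbb R$ and put $\xi_i=\big(b(\mathbb I_i-p_n)+cY_i^*\big)/\sqrt{np_n}$. These r.v.s are centred, and $S_n=b\eta_n+c\zeta_n$. By (12) and (2),
$$
n\mathbb E\xi_1^2=O(1),\qquad n\mathbb E|\xi_1|^3=O\big((np_n)^{-1/2}\big)\to0 .
$$
Apply (9) with $m=n$; the numbers $K$ and $\varepsilon_j$ do not depend on $n$. Letting first $n\to\infty$ and then $J\to\infty$, we find that
$$
\operatorname{Var}(b\eta_n+c\zeta_n)=O(1),\qquad
\mathbb Ee^{\mathrm i(b\eta_n+c\zeta_n)}-e^{-\operatorname{Var}(b\eta_n+c\zeta_n)/2}\to0 . \tag{13}
$$

In particular, $\eta_n$ and $\zeta_n$ are bounded in probability, so $N_n/np_n=1+\eta_n/\sqrt{np_n}\to1$ in probability. Since $a_n-a^*=\sum_{i=1}^nY_i^*/N_n$ on $\{N_n>0\}$,
$$
(a_n-a)\sqrt{np_n}=\zeta_n+(a^*-a)\sqrt{np_n}+o_p(1). \tag{14}
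$$
So far only (1)–(3) have been used.

By assumption, $\operatorname{Var}\zeta_n\to\sigma^2$. Relation (13) with $b=0$ and Lévy's continuity theorem give $\zeta_n\Rightarrow\mathcal N(0;\sigma^2)$, and (4) follows from (14). The version with $N_n$ holds because $N_n/np_n\to1$ in probability. □

**Proof of Theorem 2.** We have $y_q\ge x_n\to\infty$, and $G(y_q)\le q<G(sy_q)$ for every $s\in(0;1)$. Since $G(sy_q)/G(y_q)\to s^{-1/a}$ and $s$ may be arbitrarily close to 1, it follows that $q/G(y_q)\to1$. Thus $\ln(p_n/q)\to d$ by (6).

Because $L^a(x_n)=x_np_n^a$, on $\{N_n>0\}$ we have the identity
$$
\ln\frac{\hat y_q}{y_q}=a_n\ln\frac{N_n}{np_n}+(a_n-a)\ln\frac{p_n}{q}-\ln\frac{y_qq^a}{L^a(x_n)} .
$$
Here $\sqrt{np_n}\,\ln(N_n/np_n)=\eta_n+o_p(1)$. By (6) and (14), $a_n\to a$ in probability and
$$
\sqrt{np_n}\,\ln(\hat y_q/y_q)=a\eta_n+d\zeta_n+d\mu-\nu+o_p(1).
$$
From (5) and $a^*\to a$,
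$$
\operatorname{Var}(a\eta_n+d\zeta_n)=\frac1{np_n}\operatorname{Var}\Big((a-da^*)N_n+d\sum_{i=1}^nY_i\Big)\to\sigma_{\mathbf c}^2 .
$$
Relation (13) with $(b,c)=(ta,td)$, $t\in\mathbb R$, now shows that $\sqrt{np_n}\,\ln(\hat y_q/y_q)\Rightarrow\mathcal N(d\mu-\nu;\sigma_{\mathbf c}^2)$. Since $np_n\to\infty$ and $e^x-1=x+O(x^2)$ as $x\to0$, this gives (7). □
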